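\documentclass[9pt,conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\hsupp}{\operatorname{supp}_H}
\newcommand{\St}{\mathrm{St}}
\newcommand{\IC}{\mathrm{IC}}

\begin{document}
\title{Polyhedral Regularization\\ up to the Optimal Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much noise is compatible with recovering a face by polyhedral regularization. Vaiter, Peyr\'e and Fadili proved that least squares penalized by a polyhedral gauge finds the face of the true vector when a certain criterion is positive and the noise is small. We add an explicit convex correction to their problem and improve their theorem in three ways. The criterion is replaced by noiseless identifiability, which is necessary. The unique solution is the least-squares estimator that knows the true face. The admissible noise reaches a level that no decoder can exceed without making false discoveries. Convex losses of the residual cannot come within a universal factor of this level, even for the $\ell^\infty$ norm in dimension three. As an application, we obtain for every polyhedral gauge a dimension-free noise tolerance under Gaussian measurements, at any fixed factor above the noiseless phase transition.
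\end{abstract}

\section{Introduction}

\subsection{Polyhedral Regularization}
An unknown vector $x_0\in\RR^N$ is observed through
\[
y=\Phi x_0+w\in\RR^Q ,
\]
where $\Phi\neq0$ is linear and $w$ is an arbitrary bounded noise. The norm $\norm{\cdot}$ is Euclidean. We take $\Phi$ to be onto. This costs nothing, since projecting $y$ on the range of $\Phi$ can only reduce the noise.

Let $H=(h_i)_{i=1}^{N_H}$ be a family of vectors whose convex hull has $0$ in its interior. The associated gauge and \emph{$H$-support} are
\[
J(x)=\max_i\dotp{h_i}{x},\qquad
\hsupp(x)=\{i:\dotp{h_i}{x}=J(x)\}.
\]
The $H$-support encodes the face of the polytope $\{J\le1\}$ that carries $x/J(x)$. A vector $x_0$ is \emph{identifiable} if it is the only minimizer of $J$ on $\{x:\Phi x=\Phi x_0\}$.

Vaiter, Peyr\'e and Fadili~\cite{vpf13} study the problem
\begin{equation}\label{eq:P}\tag{$P_\lambda(y)$}
\min_x\ \tfrac12\norm{y-\Phi x}^2+\lambda J(x).
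\end{equation}
Let $x_0\ne0$, $I=\hsupp(x_0)$ and $T=\min_{j\notin I}\big(J(x_0)-\dotp{h_j}{x_0}\big)$. Their main theorem assumes injectivity conditions on $\Phi$ and the positivity of a criterion $\IC_H(I)$. It provides constants $c_I,\tilde c_I$ such that, for $c_I\norm w<\lambda<\tilde c_IT$, problem~\eqref{eq:P} has a unique solution and this solution has $H$-support $I$.

This theorem has three limitations. Many identifiable vectors violate the criterion. The solution has a bias proportional to $\lambda$. The noise level $\tilde c_IT/c_I$ is not compared with what is achievable. We address all three, for every $\Phi$ and $H$.

\subsection{Relation to Sparsity and Anti-sparsity}
We say that an estimate $x$ of $x_0$ makes a \emph{false discovery} if $\hsupp(x)\not\supseteq\hsupp(x_0)$, that is, if $x$ lies outside the cone over the closed face of $x_0$.

For the $\ell^1$ norm, the $H$-support amounts to the sign vector, and a false discovery is a spurious nonzero entry or a reversed sign. For analysis $\ell^1$ norms, the same holds for the analysis coefficients. For the $\ell^\infty$ norm, the $H$-support lists the entries of largest magnitude together with their signs. For the $\ell^1-\ell^\infty$ norm, it does so in each nonzero block.

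The faces of the $\ell^1$ ball are simplices, whereas those of the $\ell^\infty$ ball are cubes. Proposition~\ref{prop:residual} exhibits an obstruction caused by a square face.

\subsection{Prior Work}
The criterion of~\cite{vpf13} extends the one of Fuchs~\cite{fuchs}. It was generalized to partly smooth penalties in~\cite{vgfp15,vpf18}. Up to its boundary case it is necessary for~\eqref{eq:P}, see~\cite{vpf18,gsst}, so it cannot be removed without modifying the problem. When it fails, the solution can still be located in an enlarged face~\cite{fmp}. For the $\ell^1$ penalty, preconditioning~\cite{jr} and $\ell^1$ or $\ell^\infty$ losses~\cite{dpfj} lead to other criteria of the same kind. Nonconvex penalties need no such criterion under restricted strong convexity~\cite{lw}.

The closest results concern post-processing. Thresholded estimators recover identifiable sign vectors~\cite{tb}, and accessible faces of polyhedral gauges under a uniqueness assumption~\cite{gsst}, when the signal is large enough. A two-step proximal method is analyzed in~\cite{hwbk} for fixed $N$ and a growing sample. These works do not identify the largest admissible noise level.

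Our construction combines known tools. It applies randomized smoothing~\cite{dbw,berthet} to the value of the square-root problem~\cite{bcw}, which brings in the Steiner point of a convex set~\cite{schneider}. Correcting the data by a dual vector comes from Bregman iteration and debiasing~\cite{obgxy,bbrs}. Perturbing the data to eliminate spurious variables is the idea of the bootstrapped Lasso~\cite{bach}.

\section{Contributions}

We call \emph{atoms} the vertices of $\{J\le1\}$, denote their set by $\Aa$, and put $L=\max_{a\in\Aa}\norm{\Phi a}$. For a nonempty index set $I$, let
\[
C_I=\{x:\hsupp(x)\supseteq I\},
\]
and let $V_I$ be the subspace on which the forms $\dotp{h_i}{\cdot}$, $i\in I$, coincide. We also use the polytope
\[
D=\{\eta\in\RR^Q:\dotp{\eta}{\Phi a}\le1\text{ for all }a\in\Aa\}.
\]

\begin{defn}
For $\eta\in D$, let $C_\eta=\{x:\dotp{\eta}{\Phi x}=J(x)\}$. We call $\eta$ a \emph{certificate} of $x$ if $x\in C_\eta$, and a \emph{strict} certificate if $C_\eta=C_{\hsupp(x)}$. We write $\nu(x)$ for the least norm of a certificate of $x$, with $\nu(x)=\infty$ if there is none.
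\end{defn}

The certificates of $x$ depend only on $\hsupp(x)$, so $\nu$ takes finitely many values. The condition $\IC_H(I)>0$ of~\cite{vpf13} requires the certificate of least norm to be strict. Throughout, we fix $M\in(0,\infty]$ different from the finite values of $\nu$.

\begin{defn}
Let $\Kk_M$ be the set of vectors $x$ that have a strict certificate and satisfy $\nu(x)<M$. When $\nu(x_0)<M$, the \emph{separation} of $x_0$ is
\begin{multline*}
\Delta_M(x_0)=\inf\{\norm{\Phi(x-x_0)}:\ x\in\Kk_M,\\ \hsupp(x)\not\subseteq\hsupp(x_0)\},
\end{multline*}
and we set $\rho_M(x_0)=\sqrt{1-\nu(x_0)^2/M^2}\;\Delta_M(x_0)$.
\end{defn}

The main case is $M=\infty$, where $\rho_\infty=\Delta_\infty$. The class $\Kk_\infty$ contains all identifiable vectors. It contains nothing else if the noiseless problem always has a unique solution. A finite $M$ expresses prior knowledge on $x_0$: it removes competitors and can enlarge the separation.

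The correction is built from the function
\begin{equation}\label{eq:gamma}
\gamma(u)=\max_{\eta\in D,\ \norm\eta\le M}\dotp{\eta}{u}
=\min_x\ J(x)+M\norm{u-\Phi x}.
\end{equation}
The second equality is convex duality. For $M=\infty$, the last term stands for the constraint $\Phi x=u$. Let $Z$ be uniform on the unit ball of $\RR^Q$. Given $\tau>0$, set
\[
f(u)=\EE\,\gamma(u+\tau Z),
\]
which is convex and differentiable. Given $\kappa\in[0,1)$, the \emph{corrected problem} is
\begin{equation}\label{eq:Pt}\tag{$\widetilde P_\lambda(y)$}
\min_x\ \tfrac12\norm{y-\Phi x}^2+\lambda J(x)+\lambda\Psi(x),
\end{equation}
where
\[
\Psi(x)=\begin{cases}
\kappa^{-1}\big(f(y-\kappa\Phi x)-f(y)\big)&\text{if }\kappa>0,\\
-\dotp{\nabla f(y)}{\Phi x}&\text{if }\kappa=0.
\end{cases}
\]
For $\kappa>0$, this is a single convex program that uses no preliminary estimate. For $\kappa=0$, it is the problem of~\cite{vpf13} applied to the data $y+\lambda\nabla f(y)$.

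The correction replaces the certificate of least norm by the following one.

\begin{defn}
Let $x_0\in\Kk_M$ have $H$-support $I$, and let $E_I$ be the set of its certificates of norm at most $M$. Let $e_I(\zeta)$ be the maximizer of $\dotp{\cdot}{\zeta}$ on $E_I$, which is unique for almost every $\zeta$. The \emph{Steiner certificate} is $s_I=\EE\,e_I(Z)$, and
\[
\St(I)=\min_{a\in\Aa\setminus C_I}\big(1-\dotp{s_I}{\Phi a}\big).
\]
\end{defn}

Unlike $\IC_H(I)$, the number $\St(I)$ is always positive (Lemma~\ref{lem:steiner}).

\subsection{Noise Robustness}
The next theorem is the central result of the paper.

\begin{thm}\label{thm:main}
Let $x_0$ be identifiable, with $H$-support $I$ and $\nu(x_0)<M$. Let $y=\Phi x_0+w$. Suppose that
\begin{equation}\label{eq:window}
\norm w<\tau<(1-\kappa)\rho_M(x_0)-\norm w
\end{equation}
and
\begin{equation}\label{eq:lambda}
\lambda>\frac{L\norm w}{(1-\norm w/\tau)^Q\,\St(I)} .
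\end{equation}
Then the unique solution of~\eqref{eq:Pt} is the oracle estimator
\[
\hat x=\operatorname*{argmin}_{x\in V_I}\norm{y-\Phi x}.
\]
It satisfies $\hsupp(\hat x)=I$ and $\norm{\Phi(\hat x-x_0)}\le\norm w$.
\end{thm}

Since $\Phi$ is injective on $V_I$, we get $\norm{\hat x-x_0}=O(\norm w)$. There is no upper bound on $\lambda$, and the solution does not depend on it. Parameters satisfying~\eqref{eq:window} exist exactly when $\norm w<\rho_M(x_0)/2$.

For $M=\infty$, identifiability is the only assumption on $x_0$, and it cannot be weakened. Indeed, a unique minimizer of any objective $G(\Phi x)+\lambda J(x)$ is identifiable, and identifiability depends only on the $H$-support (Lemma~\ref{lem:ident}).

When the separation is too small for~\eqref{eq:window}, the solution may lose part of the face, but it makes no false discovery.

\begin{thm}\label{thm:weak}
Let $\theta\in(0,1)$. There is a constant $c$, depending only on $(\Phi,H,M,\theta)$, with the following property. If $x_0\in\Kk_M$, $\norm w\le\theta\tau$ and $\lambda\ge c\tau$, then every solution $x^\star$ of~\eqref{eq:Pt} satisfies
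\[
\hsupp(x^\star)\supseteq\hsupp(x_0),\qquad\norm{\Phi(x^\star-x_0)}\le c\tau .
\]
\end{thm}

\subsection{Optimality of the Noise Level}
A \emph{decoder} is any map from $\RR^Q$ to $\RR^N$. Fix a noise level $\varepsilon>0$, and take $\kappa=0$, $\tau$ slightly above $\varepsilon$, and $\lambda$ large. Theorems~\ref{thm:main} and~\ref{thm:weak} then give a decoder that makes no false discovery on $\Kk_M$. It finds the face of every identifiable $x_0\in\Kk_M$ with $\rho_M(x_0)>\tau+\varepsilon$, a bound as close to $2\varepsilon$ as we wish.

\begin{prop}\label{prop:lower}
Consider any decoder, and all noises with $\norm w\le\varepsilon$.
\begin{enumerate}
\item[(a)] If $x_0\in\Kk_M$ and $\Delta_M(x_0)<2\varepsilon$, then the decoder misses the $H$-support of $x_0$ for some noise, or it makes a false discovery for some vector of $\Kk_M$ and some noise.
\item[(b)] The decoder misses the $H$-support of some $x\in\Kk_\infty$ with $\Delta_\infty(x)\ge2\varepsilon$, for some noise.
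\end{enumerate}
\end{prop}

Thus, for every $\Phi$, $H$ and identifiable $x_0$, the exact noise threshold for decoders without false discoveries on $\Kk_\infty$ is $\Delta_\infty(x_0)/2$. By~(b), allowing false discoveries does not improve the constant $1/2$ uniformly in $x_0$. For finite $M$, our two bounds differ by the factor $\sqrt{1-\nu(x_0)^2/M^2}$. It is at least $\sqrt3/2$ when $\nu(x_0)\le M/2$, and we do not close this gap.

With $\kappa=1$, the data terms of~\eqref{eq:Pt} would form a convex loss of the residual $y-\Phi x$. No such loss can replace our correction.

\begin{prop}\label{prop:residual}
Let $J=\norm{\cdot}_\infty$ on $\RR^3$, $K>0$ and $\Phi=\operatorname{diag}(1,1/K,1)$. Let $F:\RR^3\to\RR\cup\{\infty\}$ be proper and convex. There are $x_0$ and $w$, with $\Delta_\infty(x_0)\ge K/2$ and $\norm w\le1$, such that $F(y-\Phi x)+J(x)$ has no minimizer, or has a minimizer whose $H$-support differs from that of $x_0$.
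\end{prop}

In this example all vectors are identifiable. At the same noise level, Theorem~\ref{thm:main} recovers all those with $\Delta_\infty(x_0)\ge3$, however large $K$ is.

\subsection{Gaussian Measurements}
Let $x_0\neq0$ have $H$-support $I$, and let $g$ be the element of least norm of $\partial J(x_0)=\operatorname{conv}(h_i)_{i\in I}$. The descent cone is $\Dd=\{\xi:\dotp{h_i}{\xi}\le0\text{ for }i\in I\}$. The \emph{width} of a bounded set $S$ is $\EE\sup_{\xi\in S}\dotp{G}{\xi}$, with $G$ a standard Gaussian vector. Let $\omega$ be the width of $\{\xi\in\Dd:\norm\xi\le1\}$, and let
\[
d(x_0)=\inf\{\norm{x-x_0}:\hsupp(x)\not\subseteq I\}.
\]
This is the separation $\Delta_\infty(x_0)$ for $\Phi=\mathrm{Id}$. It is at least $T/\max_{i,j}\norm{h_i-h_j}$.

\begin{thm}\label{thm:gauss}
Let $\Phi$ have independent $\mathcal N(0,1/Q)$ entries, and let $t>0$. In each case below, with probability at least $1-2e^{-t^2/2}$, the vector $x_0$ is identifiable, $\nu(x_0)<M$, and the stated bound holds.
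\begin{enumerate}
\item[(a)] If $\sigma=1-(\omega+t+1)/\sqrt Q>0$ and $M=2\norm g/\sigma$, then
\[
\rho_M(x_0)\ge\sigma^2d(x_0)/9 .
\]
\item[(b)] If $K>1$, $\sigma=1-((K+1)\omega+t+1)/\sqrt Q>1/K$ and $M=K\norm g$, then
\[
\rho_M(x_0)\ge\sqrt{\sigma^2-K^{-2}}\;d(x_0).
\]
\end{enumerate}
\end{thm}

Noiseless recovery has its phase transition at $Q\approx\omega^2$~\cite{crpw,almt}. By~(a), any fixed factor above $(\omega+t+1)^2$ gives exact face recovery under noise proportional to $d(x_0)$, with a constant free of $N$ and $H$. By~(b), when $Q/(\omega+1)^2\to\infty$, a suitable $K$ makes the tolerated noise $(1-o(1))\,d(x_0)/2$. This is the threshold for observing $x_0$ directly.

For the $\ell^\infty$ norm with $k$ entries of largest magnitude, $\omega^2\le N-k/2$. The guarantee of~\cite{vgfp15} for~\eqref{eq:P} needs about $N-k+2k\log k$ measurements.

\subsection{A Version of Polynomial Size}
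The function $f$ is an average over a ball, and we do not claim that it can be evaluated exactly in polynomial time. If one gives up the optimal constants, a finite average suffices.

Write $\operatorname{conv}(h_i)=B\mathcal V$, where $B$ is linear and the polytope $\mathcal V$ is an affine section of $\RR_+^n$. One can always take $n=N_H$. For the $\ell^1$, $\ell^\infty$ and $\ell^1-\ell^\infty$ norms, $n=2N$ suffices. Define
\begin{gather*}
\Pi=\{(\eta,v):v\in\mathcal V,\ \Phi^*\eta=Bv\},\\
f^\sharp(u)=\frac1n\sum_{k=1}^n\max_{(\eta,v)\in\Pi}\big(\dotp{\eta}{u}+\tau v_k\big).
\end{gather*}
Take $\kappa\in(0,1)$ and replace $f$ by $f^\sharp$. By linear programming duality, \eqref{eq:Pt} becomes a convex quadratic program with $O(n^2)$ variables and constraints.

\begin{prop}\label{prop:poly}
Let $x_0\ne0$ be identifiable, with $H$-support $I$. There are positive constants $c_1,c_2$, depending on $x_0$ only through $I$, such that if
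\[
c_1\norm w<\min(\tau,\lambda)\quad\text{and}\quad\tau<c_2(1-\kappa)T,
\]
then $\hat x$ is the unique solution of this program and $\hsupp(\hat x)=I$.
\end{prop}

\section{Proofs}

\subsection{Preparatory Lemmata}
Each $C_I$ is $\{0\}$ or the cone over a face of $\{J\le1\}$, so it is generated by the atoms it contains. On $C_I$ the gauge is linear, and
\begin{equation}\label{eq:sum}
\hsupp(x+x')=\hsupp(x)\cap\hsupp(x').
\end{equation}
By polarity, $\eta\in D$ if and only if $\Phi^*\eta=\sum_iv_ih_i$ for some probability vector $v$. In that case
\begin{equation}\label{eq:gap}
J(x)-\dotp{\eta}{\Phi x}=\sum_iv_i\big(J(x)-\dotp{h_i}{x}\big),
\end{equation}
so $C_\eta=C_{\{i:v_i>0\}}$. A vector that has a certificate minimizes $J$ among the vectors with the same image under $\Phi$.

The first lemma collects standard facts; see~\cite{gilbert} for~(b).

\begin{lem}\label{lem:ident}
\begin{enumerate}
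\item[(a)] Every $u\in\RR^Q$ equals $\Phi x$ for some $x\in\Kk_\infty$.
\item[(b)] A vector $x_0$ with $H$-support $I$ is identifiable if and only if it has a strict certificate and $\Phi$ is injective on $V_I$. In that case all vectors of $C_I$ are identifiable.
\item[(c)] For $\eta\in D$, the vectors of which $\eta$ is a strict certificate are dense in $C_\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Consider the linear program that minimizes $t$ subject to $\Phi x=u$ and $\dotp{h_i}{x}\le t$ for all $i$. Its dual variables are the pairs $(\eta,v)$ above. A solvable linear program has a strictly complementary primal-dual solution~\cite{gt}. For this solution, $\{i:v_i>0\}=\hsupp(x)$, so $\eta$ is strict.

(b) If $x_0$ is identifiable, (a) provides a strict certificate $\eta$. For small $\xi\in V_I\cap\ker\Phi$, the vector $x_0+\xi$ lies in $C_I=C_\eta$ and is also a minimizer. Hence $\xi=0$.

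Conversely, let $\eta$ be strict, let $x\in C_I$, and let $\Phi x'=\Phi x$. Then $J(x')\ge\dotp{\eta}{\Phi x'}=J(x)$. Equality forces $x'\in C_I\subseteq V_I$, hence $x'=x$.

(c) Let $x_\eta$ be the sum of the atoms of $C_\eta$. By~\eqref{eq:sum}, $\eta$ is a strict certificate of $x+tx_\eta$ for all $x\in C_\eta$ and $t>0$.
\end{proof}

The next lemma is where the separation enters. Note that $\rho_M(tx_0)=t\rho_M(x_0)$ for $t>0$.

\begin{lem}\label{lem:margin}
Let $\nu(x_0)<M$. Then $\rho_M(x_0)>0$. If $\norm\zeta<\rho_M(x_0)$, every maximizer in~\eqref{eq:gamma} at $u=\Phi x_0+\zeta$ is a certificate of $x_0$.
\end{lem}
\begin{proof}
Let $I=\hsupp(x_0)$. Let $I'\not\subseteq I$ be the $H$-support of a vector of $\Kk_M$, with strict certificate $\eta'$. Suppose that $\Phi x_0=\Phi x'$ with $x'\in C_{I'}$. Then
\[
\dotp{\eta'}{\Phi x_0}=J(x')\ge J(x_0),
\]
so $x_0\in C_{\eta'}=C_{I'}$, a contradiction. Thus $\Phi x_0$ avoids the finitely many closed cones $\Phi C_{I'}$, and $\rho_M(x_0)>0$.

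Now let $\eta$ be a maximizer and $x$ a minimizer in~\eqref{eq:gamma}. Since the two values agree, $x\in C_\eta$ and $u-\Phi x=t\eta$ with $t\ge0$, where $t=0$ unless $\norm\eta=M$. Put $q=\Phi(x-x_0)$, so that $\zeta=q+t\eta$. Let $\eta_0$ be a certificate of $x_0$ of norm $\nu=\nu(x_0)$. Then
\begin{equation}\label{eq:sandwich}
\dotp{\eta}{q}\ge J(x)-J(x_0)\ge\dotp{\eta_0}{q}\ge-\nu\norm q .
\end{equation}
If $t>0$, this gives
\[
\norm\zeta^2\ge\norm q^2-2t\nu\norm q+t^2M^2\ge(1-\nu^2/M^2)\norm q^2 .
\]
If $t=0$, then $\zeta=q$. In both cases $\norm q<\Delta_M(x_0)$.

By Lemma~\ref{lem:ident}(c), $\eta$ is a strict certificate of some $x'$ with $\norm{\Phi(x'-x_0)}<\Delta_M(x_0)$. We have $\nu(x')\le\norm\eta\le M$, so $x'\in\Kk_M$ by the choice of $M$. The definition of $\Delta_M$ gives $\hsupp(x')\subseteq I$, that is, $x_0\in C_\eta$.
\end{proof}

The function $\gamma$ is Lipschitz. Almost everywhere, the maximizer in~\eqref{eq:gamma} is unique and equals $\nabla\gamma(u)$. Therefore
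\[
\nabla f(u)=\EE\,\nabla\gamma(u+\tau Z)\in D .
\]
The map $\nabla f$ is Lipschitz, as the average of a bounded function over a moving ball. For every $\kappa\in[0,1)$,
\begin{equation}\label{eq:pen}
(J+\Psi)(x)=\int_0^1\!\big(J(x)-\dotp{\nabla f(y-t\kappa\Phi x)}{\Phi x}\big)\,dt\ge0 .
\end{equation}

\begin{lem}\label{lem:foc}
Problem~\eqref{eq:Pt} has a solution. A vector $x$ is a solution if and only if
\[
\nabla f(y-\kappa\Phi x)+\lambda^{-1}(y-\Phi x)
\]
is a certificate of $x$. If a solution is identifiable, it is the only one.
\end{lem}
\begin{proof}
On a sublevel set of the objective, $\Phi x$ is bounded by~\eqref{eq:pen}. So are $\Psi(x)$ and then $J(x)$, which gives existence. The characterization is the first-order condition. The objective is $\lambda J(x)$ plus a strictly convex function of $\Phi x$. Hence all solutions share the values of $\Phi x$ and $J(x)$, which gives the last claim.
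\end{proof}

The first part of the next lemma reflects the classical fact that the Steiner point of a convex set lies in its relative interior~\cite{schneider}.

\begin{lem}\label{lem:steiner}
Let $x_0\in\Kk_M$ have $H$-support $I$. Then $\St(I)>0$. Moreover, $\nabla\gamma(\Phi x_0+\zeta)=e_I(\zeta)$ for almost every $\zeta$ with $\norm\zeta<\rho_M(x_0)$.
\end{lem}
\begin{proof}
Moving the certificate of least norm slightly towards a strict one yields a strict certificate in $E_I$. Suppose that $\dotp{s_I}{\Phi a}=1$ for an atom $a$. Then, for almost every $\zeta$, the point $e_I(\zeta)$ lies in
\[
E'=\{\eta\in E_I:\dotp{\eta}{\Phi a}=1\}.
\]
The support functions of $E'$ and $E_I$ thus agree almost everywhere, and by continuity $E'=E_I$. As $E_I$ contains a strict certificate, $a\in C_I$. This proves $\St(I)>0$.

By Lemma~\ref{lem:margin}, the maximizers at $\Phi x_0+\zeta$ lie in $E_I$. The second claim follows because $\dotp{\cdot}{\Phi x_0}$ is constant on $E_I$.
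\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $P$ be the orthogonal projection on $\Phi V_I$. By Lemma~\ref{lem:ident}(b), $\hat x$ is well defined, and $\Phi\hat x=\Phi x_0+Pw$. This gives the error bound. We then proceed in three steps.

\textbf{1. The $H$-support of $\hat x$.}
The vectors with $H$-support $I$ form an open subset of $V_I$. If $\hat x$ is not among them, let $x$ be the first point of the segment $[x_0,\hat x]$ outside this subset. Then $x\in C_I$ and $\hsupp(x)\supsetneq I$. By Lemma~\ref{lem:ident}(b), $x$ is identifiable. Also $\nu(x)\le\nu(x_0)$, so $x\in\Kk_M$. But
\[
\norm{\Phi(x-x_0)}\le\norm w<\Delta_M(x_0),
\]
a contradiction. Hence $\hsupp(\hat x)=I$.

\textbf{2. The gradient of the correction.}
Let $w'=w-\kappa Pw$, so that $\norm{w'}\le\norm w$ and
\[
y-\kappa\Phi\hat x=(1-\kappa)\Phi x_0+w' .
\]
By~\eqref{eq:window}, $\norm{w'+\tau Z}<\rho_M((1-\kappa)x_0)$. Lemma~\ref{lem:steiner} gives
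\[
p:=\nabla f(y-\kappa\Phi\hat x)=\EE\,e_I(w'+\tau Z)\in E_I .
\]
The ball of center $w'$ and radius $\tau$ contains the centered ball of radius $\tau-\norm w$. The average of $e_I$ on the latter is $s_I$, because $e_I$ is invariant under positive scaling. The function $1-\dotp{e_I(\cdot)}{\Phi a}$ is nonnegative for every atom $a$. Comparing the volumes of the two balls, we get
\begin{equation}\label{eq:slack}
1-\dotp{p}{\Phi a}\ge(1-\norm w/\tau)^Q\,\St(I),\qquad a\in\Aa\setminus C_I .
\end{equation}

\textbf{3. Optimality and uniqueness.}
Let $\eta=p+\lambda^{-1}(y-\Phi\hat x)$. The residual $y-\Phi\hat x=w-Pw$ is orthogonal to $\Phi V_I$ and has norm at most $\norm w$. Hence $\dotp{\eta}{\Phi a}=1$ for the atoms of $C_I$. By~\eqref{eq:slack} and~\eqref{eq:lambda}, $\dotp{\eta}{\Phi a}<1$ for the other atoms. Thus $\eta$ is a certificate of $\hat x$. Since $\hat x\in C_I$ is identifiable, Lemma~\ref{lem:foc} concludes the proof. \hfill$\square$

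\subsection{Proof of Theorem~\ref{thm:weak}}
Scaling $x$, $y$, $\lambda$ and $\tau$ together, we may take $\tau=1$. There are finitely many $H$-supports, so we may fix $I=\hsupp(x_0)$. The constants below must not depend on $x_0$ in any other way.

\textbf{1. A uniform slack at $y$.}
Choose a small vector $x_I$ with $H$-support $I$ and a radius $r\in(0,\rho_M(x_I))$ such that $\norm{\Phi x_I}+r\le1-\theta$. For almost every $\zeta$ with $\norm\zeta\le r$, the point $e_I(\zeta)$ is a maximizer in~\eqref{eq:gamma} at $\Phi x_I+\zeta$, by Lemma~\ref{lem:steiner}. It is also one at $\Phi x_0$, hence at $\Phi x_0+\Phi x_I+\zeta$. These last points fill a ball of radius $r$ inside the unit ball centered at $y$. As in~\eqref{eq:slack},
\begin{equation}\label{eq:slack2}
1-\dotp{\nabla f(y)}{\Phi a}\ge\alpha:=r^Q\,\St(I),\qquad a\in\Aa\setminus C_I .
\end{equation}

\textbf{2. A point near $x_0$ where $J+\Psi$ vanishes.}
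Let $m=|\Aa\cap C_I|$. For nonempty $S\subseteq\Aa\cap C_I$, put $x_S=\sum_{a\in S}a$. Since $\nu(x_S)\le\nu(x_0)<M$, Lemma~\ref{lem:margin} allows us to choose $K>1$ with $K\rho_M(x_S)>2+mL$ for all such $S$.

Write $x_0=\sum_{a\in\Aa\cap C_I}\beta_aa$ with $\beta_a\ge0$. One of the $m+1$ intervals $(K^l,K^{l+1}]$, $0\le l\le m$, contains no $\beta_a$. For this $l$, set
\[
S=\{a:\beta_a>K^{l+1}\},\qquad x_1=\sum_{a\in S}(\beta_a-K^{l+1})\,a .
\]
Then $\norm{y-\Phi x_1}\le R:=1+mLK^{m+1}$.

We claim that $(J+\Psi)(x_1)=0$. This is clear if $S$ is empty. Otherwise, for $\norm z\le1$,
\[
y+z-\Phi x_1=\Phi(K^{l+1}x_S)+\zeta,
\]
where $\norm\zeta\le2+mLK^l<\rho_M(K^{l+1}x_S)$. By Lemma~\ref{lem:margin}, a maximizer at this point is a certificate of $x_S$. It therefore certifies every atom of $S$, and also $x_1$. Being a maximizer at $\Phi x_1$ as well, it yields
\[
\gamma(y+z)=\gamma(y+z-\Phi x_1)+J(x_1).
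\]
Averaging over $z$ gives
\[
\int_0^1\dotp{\nabla f(y-t\Phi x_1)}{\Phi x_1}\,dt=J(x_1).
\]
The integrand is continuous and at most $J(x_1)$, so it equals $J(x_1)$ on $[0,1]$. The claim follows from~\eqref{eq:pen}.

\textbf{3. The certificate of a solution.}
Comparing a solution $x^\star$ with $x_1$ gives
\[
\norm{y-\Phi x^\star}\le R,\qquad(J+\Psi)(x^\star)\le R^2/(2\lambda).
\]
In particular, $\norm{\Phi(x^\star-x_0)}\le R+1$. Let $u=y-\kappa\Phi x^\star$, and let $\ell$ be a Lipschitz constant of $\nabla f$. The standard inequality for smooth convex functions~\cite[Thm.~2.1.5]{nesterov}, followed by $\nabla f(y)\in D$, gives
\begin{align*}
\tfrac1{2\ell}\norm{\nabla f(u)-\nabla f(y)}^2
&\le f(u)-f(y)-\dotp{\nabla f(y)}{u-y}\\
&\le\kappa\,(J+\Psi)(x^\star).
\end{align*}
The certificate $\eta$ of $x^\star$ from Lemma~\ref{lem:foc} thus satisfies
\[
\norm{\eta-\nabla f(y)}\le R\sqrt{\ell/\lambda}+R/\lambda .
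\]
This is less than $\alpha/L$ once $\lambda$ exceeds a constant. By~\eqref{eq:slack2}, all atoms of $C_\eta$ then lie in $C_I$, and so $x^\star\in C_\eta\subseteq C_I$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Choose $x\in\Kk_M$ with $\hsupp(x)\not\subseteq\hsupp(x_0)$ and $\norm{\Phi(x-x_0)}<2\varepsilon$. The observation $y=\Phi(x+x_0)/2$ can come from either vector. If the output at $y$ has the $H$-support of $x_0$, it makes a false discovery for $x$.

(b) Take $M=\infty$. Let $[\eta_1,\eta_2]$ be an edge of $D$, and let $e=(\eta_1-\eta_2)/\norm{\eta_1-\eta_2}$. Choose $u_0$ whose set of maximizers on $D$ is this edge. After scaling $u_0$ up, the maximizers of every $u$ within $4\varepsilon$ of $u_0$ lie in the edge. Let $u_1=u_0+2\varepsilon e$. If $\norm{u-u_1}<2\varepsilon$, then $\dotp{u}{e}>0$, so $\eta_1$ is the only maximizer at $u$.

By Lemma~\ref{lem:ident}(a), $u_i=\Phi x_i$ with $x_i\in\Kk_\infty$ for $i=0,1$. The certificates of $x_i$ are the maximizers at $u_i$, so $x_0$ and $x_1$ have different $H$-supports. Let $x\in\Kk_\infty$ satisfy $\norm{\Phi x-u_i}<2\varepsilon$. A strict certificate of $x$ then certifies $x_i$, whence $\hsupp(x)\subseteq\hsupp(x_i)$. Thus $\Delta_\infty(x_i)\ge2\varepsilon$ for $i=0,1$. At $y=(u_0+u_1)/2$, the decoder is wrong for one of the two vectors. \hfill$\square$

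\subsection{Proof of Proposition~\ref{prop:residual}}
Suppose that, whenever $\Delta_\infty(x_0)\ge K/2$ and $\norm w\le1$, minimizers exist and all have the $H$-support of $x_0$. Let
\[
\Omega=\{x:|x_1|<x_3,\ |x_2|<x_3\}.
\]
We have $J(x)\ge x_3$, with equality on $\overline\Omega$.

Take first $x_0=(0,0,t)$ with $t$ large, and $w=0$. There is a minimizer $x_0-b\in\Omega$. Then $b$ minimizes $F(\Phi b)-b_3$ locally, hence globally by convexity. Consequently, for every $y$, the vector $\Phi^{-1}y-b$ is a minimizer whenever it lies in $\overline\Omega$.

Take next $x_0=(0,\pm t,t)\notin\Omega$ and $w=(0,\mp1,0)$. For large $t$, we have $\Delta_\infty(x_0)\ge K/2$, so the vector
\[
\Phi^{-1}y-b=\big(-b_1,\ \pm(t-K)-b_2,\ t-b_3\big)
\]
cannot lie in $\Omega$. This forces $b_3\mp b_2\ge K$ for both signs, hence $b_3\ge K$.

Finally, choose $s\in\{-1,1\}$ with $sb_1\le0$, and let $\delta=b_3-sb_1\ge K$. Take $x_0=(s(t-\delta),0,t)$ and $w=0$. For large $t$, the vector $x_0$ lies in $\Omega$. Its separation is the distance from $\Phi x_0$ to the boundary of $\Phi\Omega$, namely $\delta/\sqrt2\ge K/2$. But $x_0-b$ lies on the boundary of $\Omega$. It is a minimizer with the wrong $H$-support, a contradiction. \hfill$\square$

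\subsection{Proof of Theorem~\ref{thm:gauss}}
Multiplying $\Phi$ by $s>0$ divides the values of $\nu$ by $s$. Conditioning on the direction of $\Phi$, we see that a fixed $M$ almost surely differs from all of them.

We use Gordon's theorem~\cite{gordon,crpw} in the following form. If $S$ is a closed subset of the unit sphere of width at most $W$, then with probability at least $1-e^{-t^2/2}$,
\[
\min_{\xi\in S}\norm{\Phi\xi}\ge1-(W+t+1)/\sqrt Q .
\]

Put $J'(\xi)=\max_{i\in I}\dotp{h_i}{\xi}$ and $e=g/\norm g$. Since $g$ has least norm, $J'(-e)\le-\norm g$. Hence, for $s\ge0$,
\begin{equation}\label{eq:shift}
J'(\xi)\le s\norm g\quad\Longrightarrow\quad\xi-se\in\Dd .
\end{equation}
For $x\in\Kk_M$ and $\xi=x-x_0$, a certificate of $x$ of norm below $M$ gives, as in~\eqref{eq:sandwich},
\begin{equation}\label{eq:cone}
J'(\xi)\le J(x)-J(x_0)\le M\norm{\Phi\xi}.
\end{equation}

Suppose that $\norm{\Phi\xi}\ge\sigma\norm\xi$ on $\Dd$. Then $x_0$ is identifiable. Moreover, for all $\xi$,
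\[
J(x_0+\xi)-J(x_0)\ge J'(\xi)\ge-\sigma^{-1}\norm g\,\norm{\Phi\xi}.
\]
Indeed, $J'(\xi)>0$ outside $\Dd$, and $J'(\xi)\ge\dotp{g}{\xi}$ on $\Dd$. The duality~\eqref{eq:gamma}, with $\norm g/\sigma$ in place of $M$, then yields
\begin{equation}\label{eq:nu}
\nu(x_0)\le\norm g/\sigma .
\end{equation}

(a) By Gordon's theorem and Gaussian concentration, with the stated probability we have $\norm{\Phi\xi}\ge\sigma\norm\xi$ on $\Dd$ and $\norm{\Phi e}\le1+t/\sqrt Q\le2$. Let $\xi$ be as in~\eqref{eq:cone}, and put $s=2\norm{\Phi\xi}/\sigma$. By~\eqref{eq:shift}, $\xi-se\in\Dd$. Therefore
\[
\norm\xi\le s+\sigma^{-1}\big(\norm{\Phi\xi}+2s\big)\le7\sigma^{-2}\norm{\Phi\xi}.
\]
So $\Delta_M(x_0)\ge\sigma^2d(x_0)/7$. By~\eqref{eq:nu}, $\nu(x_0)\le M/2$, and the bound follows from $\sqrt3/14>1/9$.

(b) Let $S=\{\xi:\norm\xi=1,\ J'(\xi)\le M\}$, which contains the unit vectors of $\Dd$. By~\eqref{eq:shift}, $S-Ke$ lies in $\Dd$ and in the ball of radius $K+1$. The width of $S$ is thus at most $(K+1)\omega$. With the stated probability, $\norm{\Phi\xi}\ge\sigma$ on $S$.

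For $\xi\ne0$ as in~\eqref{eq:cone}, either $\norm{\Phi\xi}\ge\norm\xi$ or $\xi/\norm\xi\in S$. In both cases $\norm{\Phi\xi}\ge\sigma\norm\xi$, so $\Delta_M(x_0)\ge\sigma d(x_0)$. By~\eqref{eq:nu}, $\nu(x_0)/M\le1/(K\sigma)<1$, which gives the bound. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:poly}}
We take $c_1\ge1$ large and $c_2$ small. Since $\norm{\hat x-x_0}=O(\norm w)$ and $\norm w<c_2T$, we have $\hsupp(\hat x)=I$. As before,
\[
u:=y-\kappa\Phi\hat x=(1-\kappa)\Phi x_0+w',\qquad\norm{w'}\le\norm w .
\]
Let $\Pi_I$ be the face of the polytope $\Pi$ on which $\eta$ is a certificate of $x_0$. For each $k$, choose a vertex of $\Pi$ that maximizes $\dotp{\eta}{u}+\tau v_k$.

By~\eqref{eq:gap}, there is $\mu>0$, depending on $x_0$ only through $I$, such that $\dotp{\eta}{\Phi x_0}\le J(x_0)-\mu T$ at every vertex outside $\Pi_I$. The terms $\dotp{\eta}{w'}+\tau v_k$ are $O(\tau)$. For $c_2$ small, the chosen vertices therefore lie in $\Pi_I$. For $c_1$ large, $\norm{w'}/\tau$ is so small that the $k$-th vertex maximizes $v_k$ on $\Pi_I$.

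Let $(p,\bar v)\in\Pi_I$ be the average of the $n$ chosen vertices, so that $p\in\partial f^\sharp(u)$. We have $\bar v_k>0$ unless $v_k$ vanishes on all of $\Pi_I$. Hence $(p,\bar v)$ lies in the relative interior of $\Pi_I$. Since $x_0$ has a strict certificate, $\dotp{p}{\Phi a}<1$ for all $a\in\Aa\setminus C_I$. Only finitely many vectors $p$ can occur, so these inequalities hold with a uniform slack.

For $c_1$ large, Step~3 of the proof of Theorem~\ref{thm:main} now applies, with the subgradient $p$ in place of the gradient. \hfill$\square$

\end{document}
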